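\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{\bf A short proof of level independency for Galerkin multigrid applied to the one-dimensional Riesz-space equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multigrid methods are standard solvers for the dense Toeplitz systems produced by fractional differential equations. We consider the shifted Gr\"unwald discretization of the one-dimensional Riesz-space equation with constant coefficient and order $\alpha\in(1,2)$. It is solved on nested uniform grids by Galerkin multigrid with linear interpolation and weighted Jacobi smoothing. We give a short algebraic proof of the level independency result of Ahmad, Donatelli, Mazza, Serra-Capizzano and Trotti. The entries of all the coarse matrices are fourth differences of a single binomial sequence. This gives the two-grid bound $\sqrt{1-\omega(1-\omega)/2}$ at every level, for every $\alpha\in(1,2)$ and every Jacobi weight $\omega\in(0,1)$. We then use the same formula to prove that, for fixed $\alpha$ and fixed smoothing parameters, the V-cycle and the W-cycle contract uniformly in the matrix size and in the number of levels.
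\end{abstract}

\section{Introduction}

This note concerns the linear systems obtained when a one-dimensional Riesz fractional diffusion equation, with constant coefficient and order $\alpha\in(1,2)$, is discretized by the shifted Gr\"unwald formula. The coefficient matrix is dense, symmetric and Toeplitz. Its condition number is of order $M^\alpha$, where $M$ is its size \cite{DMS}, so one looks for iterations whose speed does not deteriorate with $M$.

Multigrid methods are natural candidates. Uniform two-grid bounds are known for weakly diagonally dominant Toeplitz matrices \cite{CCS} and for Gr\"unwald schemes \cite{PS,MDDM,HZ}. Uniform V-cycle bounds are known for structured matrices with polynomial symbols \cite{ADS} and for finite element discretizations of fractional operators \cite{JX,FHMP}. For a Gr\"unwald scheme the Galerkin coarse matrices are no longer Gr\"unwald matrices, and the difficulty is to control them at all levels.

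This question was addressed by Ahmad, Donatelli, Mazza, Serra-Capizzano and Trotti \cite[Section~3]{ADMST}. Their main result is \emph{level independency}: with linear interpolation and the Jacobi weight $\omega^\star=2^{2-\alpha}\alpha/3$, the ratio $\sigma_k/\delta_k$ of the smoothing and approximation constants at level $k$ stays away from zero. Their argument, the only one we know for this hierarchy, works with the symbols of the coarse matrices. It normalizes them recursively and studies the normalizing constants with the support of plots. It then propagates a differential inequality through the levels, and returns from symbols to matrices by means of earlier two-grid theory.

Here we work with the matrix entries instead. The identity $(1+z)^4(1-z)^4=(1-z^2)^4$ gives them in closed form at every level. From this we read off that each coarse matrix is diagonally dominant, and that its first off-diagonal entry is in modulus at least one eighth of the diagonal one. It follows that
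\[
\sigma_k=2\omega(1-\omega),\qquad \delta_k=4
\]
are admissible for all $k$, all $\alpha\in(1,2)$ and all weights $\omega\in(0,1)$, including $\omega^\star$. As in the experiments of \cite{ADMST}, the grids are nested: consecutive sizes satisfy $M_k=2M_{k+1}+1$.

In \cite{ADMST} level independency is the basis for the convergence of the V-cycle and the W-cycle. The usual passage from two grids to the W-cycle \cite{TOS} needs a sufficiently small two-grid factor, which the constants above do not supply. We therefore add a direct proof that both cycles converge uniformly in the size and in the number of levels, with a bound depending on $\alpha$ and on the smoothing parameters. The proof of level independency does not use this part.

Several ingredients come from earlier work. Bounding the two-grid factor through the ratio between the diagonal and the first off-diagonal entry goes back to \cite{CCS,PS}. Galerkin coarse entries of a general symmetric Toeplitz matrix are written as weighted sums of the fine ones in \cite{CDS}. Chen and Deng \cite[Lemma~4.2]{CD} use those sums for weakly diagonally dominant Toeplitz M-matrices, and bound the diagonally scaled coarse matrix by $2$ provided that its first off-diagonal entry is nonpositive. Our closed form is a discrete counterpart of the formula expressing finite element stiffness entries as fourth differences of $|j|^{3-\alpha}$ \cite{CES,LSWY}, which is used for a two-grid estimate in \cite{CES}. What we add is the closed form for the Gr\"unwald hierarchy and the bounds that it yields at every level. The treatment of the two cycles follows the ideas of subspace correction theory \cite{BPWX,XZ}.

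Section~\ref{sec:prelim} fixes the matrices and the notation. Section~\ref{sec:level} describes the method and proves level independency. Section~\ref{sec:cycles} deals with the V-cycle and the W-cycle, and Section~\ref{sec:end} contains final comments.

\section{Preliminaries}\label{sec:prelim}

Throughout, $1<\alpha<2$. We consider the equation
\[
-\kappa\,\frac{\partial^\alpha u(x)}{\partial|x|^\alpha}=s(x)
\]
on a bounded interval, with a constant $\kappa>0$ and homogeneous Dirichlet conditions. On a uniform grid with $M$ interior nodes, the shifted Gr\"unwald formula produces a positive multiple of the matrix
\begin{equation}\label{eq:A0}
A_0=\big[a^{(0)}_{i-j}\big]_{i,j=1}^{M},\qquad a^{(0)}_j=-(g_{1+j}+g_{1-j}),\quad j\in\Z,
\end{equation}
where $\sum_{n\ge0}g_nz^n=(1-z)^\alpha$ and $g_n=0$ for $n<0$. We have $g_0=1$, $g_1=-\alpha$, and $g_n>0$ for $n\ge2$.

For $t\ne0,-1,-2,\dots$, Stirling's formula shows that the coefficient of $z^n$ in $(1-z)^{-t}$ is
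\begin{equation}\label{eq:stirling}
\frac{\Gamma(n+t)}{\Gamma(t)\,n!}=(1+o(1))\,\frac{n^{t-1}}{\Gamma(t)},\qquad n\to\infty.
\end{equation}
Hence $\sum n|g_n|<\infty$. Letting $z\to1^-$ in $(1-z)^\alpha$ and in its derivative gives $\sum g_n=\sum ng_n=0$. In particular, the even and absolutely summable sequence $a=a^{(0)}$ satisfies
\begin{equation}\label{eq:signs}
a_j\le0\quad\text{for }j\ne0,\qquad\sum_{j\in\Z}a_j=0.
\end{equation}

Vectors are always extended by zero to sequences on $\Z$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, and we put $\langle u,v\rangle_A=v^TAu$ and $\|u\|_A^2=u^TAu$. Differences are denoted by
\[
(\nabla_nu)_i=u_{i+n}-u_i,\quad i\in\Z,\qquad\nabla=\nabla_1.
\]
If an even sequence $a$ satisfies \eqref{eq:signs}, then $A=[a_{i-j}]$ satisfies
\begin{equation}\label{eq:form}
v^TAu=\sum_{n\ge1}|a_n|\,\langle\nabla_nv,\nabla_nu\rangle,
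\end{equation}
because $\langle\nabla_nv,\nabla_nu\rangle=\sum_iv_i(2u_i-u_{i+n}-u_{i-n})$ and $a_0=2\sum_{n\ge1}|a_n|$. Since $a^{(0)}_1\neq0$, the matrix $A_0$ is positive definite.

\section{Multigrid methods and level independency}\label{sec:level}

Let $M=M_0>M_1>\dots>M_\ell\ge1$ with $M_k=2M_{k+1}+1$. The down-sampling and grid transfer operators $K_k,P_k\in\R^{M_{k+1}\times M_k}$ are
\[
(K_ku)_i=u_{2i},\qquad(P_ku)_i=\tfrac12u_{2i-1}+u_{2i}+\tfrac12u_{2i+1}.
\]
Thus $P_k$ has symbol $1+\cos x$, and $P_k^T$ is linear interpolation. The Galerkin matrices $A_{k+1}=P_kA_kP_k^T$ are positive definite. The stencil of $P_k$ never leaves the grid, so $A_k=[a^{(k)}_{i-j}]_{i,j=1}^{M_k}$, where the even and absolutely summable sequences $a^{(k)}$ are defined by
\begin{equation}\label{eq:rec}
a^{(k+1)}_j=\tfrac14\Big(a^{(k)}_{2j-2}+4a^{(k)}_{2j-1}+6a^{(k)}_{2j}+4a^{(k)}_{2j+1}+a^{(k)}_{2j+2}\Big),\qquad j\in\Z.
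\end{equation}
The diagonal of $A_k$ is $d_kI$ with $d_k=a^{(k)}_0$. The weighted Jacobi and two-grid iteration matrices are
\[
S_k=I-\frac{\omega}{d_k}A_k,\qquad TGM_k=S_k\big(I-P_k^TA_{k+1}^{-1}P_kA_k\big).
\]
In this notation the classical two-grid theorem reads as follows.

\begin{theorem}[Ruge--St\"uben \cite{RS}]\label{th:RS}
Suppose that $\sigma_k,\delta_k>0$ satisfy, for all $u\in\R^{M_k}$,
\begin{align}
\|S_ku\|_{A_k}^2&\le\|u\|_{A_k}^2-\sigma_k\,d_k^{-1}\|A_ku\|^2,\label{eq:smooth}\\
\min_{y\in\R^{M_{k+1}}}d_k\|u-P_k^Ty\|^2&\le\delta_k\|u\|_{A_k}^2.\label{eq:approx}
\end{align}
Then $\delta_k\ge\sigma_k$ and $\|TGM_k\|_{A_k}\le\sqrt{1-\sigma_k/\delta_k}$.
\end{theorem}

Level independency means that the smoothing property \eqref{eq:smooth} and the approximation property \eqref{eq:approx} hold with $\sigma_k/\delta_k$ bounded below by a positive constant independent of $k$ and $M$.

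\begin{remark}\label{rem:scale}
In \cite{ADMST} the matrices $A_0$ and $P_k$ carry positive scalar factors. Such factors multiply each $A_k$ by a positive number and leave the range of $P_k^T$ unchanged. They therefore affect neither \eqref{eq:smooth}, nor \eqref{eq:approx}, nor any iteration matrix, and we omit them.
\end{remark}

\subsection{Behaviour of the coefficients $a^{(k)}_j$}

Define an even sequence $(G_n)_{n\in\Z}$ by
\[
\sum_{n\ge1}G_nz^n=z(1-z)^{\alpha-4},\qquad G_0=0,\qquad G_{-n}=G_n.
\]
Explicitly, $G_1=1$ and $G_n=\frac{n+2-\alpha}{n-1}\,G_{n-1}$ for $n\ge2$. Galerkin coarsening amounts to subsampling this sequence.

\begin{proposition}\label{prop:closed}
For $k\ge0$, $m=2^k$ and $j\in\Z$,
\begin{equation}\label{eq:closed}
a^{(k)}_j=-\frac1{m^2}\Big(G_{m(j-2)}-4G_{m(j-1)}+6G_{mj}-4G_{m(j+1)}+G_{m(j+2)}\Big).
\end{equation}
\end{proposition}

\begin{proof}
The stencil $(1,-4,6,-4,1)$ multiplies generating series by $z^{-2}(1-z)^4$, so it turns $z(1-z)^{\alpha-4}$ into $z^{-1}(1-z)^\alpha$. It therefore maps the part of $G$ supported on $n>0$ to $(g_{1+j})_j$ and, by symmetry, the part supported on $n<0$ to $(g_{1-j})_j$. This is the case $k=0$.

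Since $(1+z)^4(1-z)^4=(1-z^2)^4$, the convolution of $(1,4,6,4,1)$ with $(1,-4,6,-4,1)$ is $(1,0,-4,0,6,0,-4,0,1)$. Inserting \eqref{eq:closed} into \eqref{eq:rec} thus gives \eqref{eq:closed} with $2m$ in place of $m$.
\end{proof}

Put $r_n=G_n/n^2>0$ for $n\ge1$. The cases $j=0$ and $j=1$ of \eqref{eq:closed} read
\begin{equation}\label{eq:a01}
d_k=8(r_m-r_{2m}),\qquad-a^{(k)}_1=7(r_m-r_{2m})-9(r_{2m}-r_{3m}).
\end{equation}

\begin{lemma}\label{lem:key}
For every $k$, the sequence $a^{(k)}$ satisfies \eqref{eq:signs} and $-a^{(k)}_1\ge d_k/8>0$. Consequently,
\begin{equation}\label{eq:key}
\frac{d_k}8\,\|\nabla u\|^2\le\|u\|_{A_k}^2\le2d_k\|u\|^2,\qquad u\in\R^{M_k}.
\end{equation}
\end{lemma}

\begin{proof}
For $n\ge2$ we have $r_n=r_{n-1}(n+2-\alpha)(n-1)/n^2$, that is,
\[
t_n:=n(r_{n-1}-r_n)=r_{n-1}\Big(\alpha-1+\frac{2-\alpha}n\Big).
\]
Hence $t_n>0$, so $r_n$ decreases, and then $t_n$ decreases as well. Since $n+m\ge\frac32n$ for $n\le2m$,
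\[
r_{2m}-r_{3m}=\sum_{n=m+1}^{2m}\frac{t_{n+m}}{n+m}\le\frac23\sum_{n=m+1}^{2m}\frac{t_n}n=\frac23\,(r_m-r_{2m}).
\]
By \eqref{eq:a01}, $-a^{(k)}_1\ge r_m-r_{2m}=d_k/8>0$.

Property \eqref{eq:signs} now follows by induction on $k$. The sign for $|j|=1$ has just been proved. For $|j|\ge2$, the right-hand side of \eqref{eq:rec} involves only off-diagonal coefficients. Summing \eqref{eq:rec} over $j$ gives $\sum_ja^{(k+1)}_j=2\sum_ja^{(k)}_j=0$.

Thus \eqref{eq:form} applies to $A_k$. Keeping only its first term gives the lower bound in \eqref{eq:key}. The upper bound follows from $\|\nabla_nu\|\le2\|u\|$ and $\sum_{n\ge1}|a^{(k)}_n|=d_k/2$.
\end{proof}

\subsection{Smoothing property}

The upper bound in \eqref{eq:key}, applied to the vector $A_ku$, gives
\begin{equation}\label{eq:sigma}
\begin{split}
\|S_ku\|_{A_k}^2&=\|u\|_{A_k}^2-\frac{2\omega}{d_k}\|A_ku\|^2+\frac{\omega^2}{d_k^2}\|A_ku\|_{A_k}^2\\
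&\le\|u\|_{A_k}^2-2\omega(1-\omega)\,d_k^{-1}\|A_ku\|^2.
\end{split}
\end{equation}

\subsection{Approximation property and level independency}

The vector $u-P_k^TK_ku$ vanishes at even indices, and its entry of index $2i+1$ is $\frac12\big((\nabla u)_{2i}-(\nabla u)_{2i+1}\big)$. Together with the lower bound in \eqref{eq:key}, this gives
\begin{equation}\label{eq:delta}
\|u-P_k^TK_ku\|^2\le\frac12\|\nabla u\|^2\le\frac4{d_k}\|u\|_{A_k}^2.
\end{equation}

\begin{theorem}[Level independency]\label{th:main}
Let $1<\alpha<2$, $0<\omega<1$, and $M_k=2M_{k+1}+1$ for $0\le k<\ell$. At each of these levels, \eqref{eq:smooth} and \eqref{eq:approx} hold with $\sigma_k=2\omega(1-\omega)$ and $\delta_k=4$, and
\[
\|TGM_k\|_{A_k}\le\sqrt{1-\frac{\omega(1-\omega)}2}.
\]
In particular, for $\omega=\omega^\star=2^{2-\alpha}\alpha/3$ we have $\sigma_k/\delta_k>1/10$.
\end{theorem}

\begin{proof}
Combine \eqref{eq:sigma}, \eqref{eq:delta} and Theorem~\ref{th:RS}. For the last claim, note that $1/2<\alpha2^{-\alpha}\le1/(\mathrm e\ln2)$ on $(1,2)$. Hence $2/3<\omega^\star<0.71$ and $\omega^\star(1-\omega^\star)>1/5$.
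\end{proof}

\begin{remark}
The uniform bound on symbols sought in \cite[Section~3.3]{ADMST} also follows. The symbol of $A_k$ is $f_k(x)=2\sum_{n\ge1}|a^{(k)}_n|(1-\cos nx)$. Whatever the scaling, Lemma~\ref{lem:key} gives
\[
\tfrac14d_k(1-\cos x)\le f_k(x)\le2d_k.
\]
In \cite{ADMST} one takes $p_k(x)=C_{k+1}(1+\cos x)$ with $C_{k+1}^2=f_k(\pi)/f_k(\pi/2)$, so that $f_k(\pi)=f_0(\pi)$ for all $k$. Then $C_{k+1}^2\le8$, and $p_k(\pi-x)^2/f_k(x)\le64/d_k\le128/f_0(\pi)$ for $0<x\le\pi$.
\end{remark}

\section{V-cycle and W-cycle}\label{sec:cycles}

Consider the cycle with $\nu_1$ pre-smoothing steps, $\nu_2$ post-smoothing steps, $\gamma$ recursive calls, and an exact solve at level $\ell$. The V-cycle corresponds to $\gamma=1$ and the W-cycle to $\gamma=2$. The iteration matrices are $E_\ell=0$ and
\begin{equation}\label{eq:E}
E_k=S_k^{\nu_2}\Big(I-P_k^T\big(I-E_{k+1}^\gamma\big)A_{k+1}^{-1}P_kA_k\Big)S_k^{\nu_1},\qquad0\le k<\ell.
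\end{equation}
We keep $0<\omega<1$ and put $\sigma=2\omega(1-\omega)$.

\subsection{Multilevel smoothing estimate}

The next lemma is a variant of one inequality in the Xu--Zikatanov identity \cite{XZ}. We prove it in a form that covers both cycles.

\begin{lemma}\label{lem:XZ}
Let $\nu_2\ge1$. Given any vectors $y_k\in\R^{M_k}$, $0\le k\le\ell$, set
\[
N_k=\frac1\sigma\sum_{j=k}^{\ell-1}d_j\,\|S_j^{\nu_2}y_j-P_j^Ty_{j+1}\|^2.
\]
Then $\|E_k\|_{A_k}\le1$ and, for all $e\in\R^{M_k}$,
\[
\langle E_ke,y_k\rangle_{A_k}^2\le N_k\big(\|e\|_{A_k}^2-\|E_ke\|_{A_k}^2\big).
\]
\end{lemma}

\begin{proof}
The case $k=\ell$ is trivial, and we argue by downward induction. Write $S_k^{\nu_1}e=w+P_k^Tc$ with $P_kA_kw=0$. Put $c'=E_{k+1}^\gamma c$ and $v=w+P_k^Tc'$, so that $E_ke=S_k^{\nu_2}v$. The numbers
\[
X=\|c\|_{A_{k+1}}^2-\|c'\|_{A_{k+1}}^2,\qquad Y=\sigma d_k^{-1}\|A_kv\|^2
\]
are nonnegative. By \eqref{eq:sigma} and orthogonality,
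\[
\|E_ke\|_{A_k}^2\le\|v\|_{A_k}^2-Y=\|S_k^{\nu_1}e\|_{A_k}^2-X-Y\le\|e\|_{A_k}^2-X-Y.
\]
In particular $\|E_k\|_{A_k}\le1$. Since $S_k$ is self-adjoint for $\langle\cdot,\cdot\rangle_{A_k}$ and $P_kA_kv=A_{k+1}c'$,
\[
\langle E_ke,y_k\rangle_{A_k}=\langle A_kv,\,S_k^{\nu_2}y_k-P_k^Ty_{k+1}\rangle+\langle c',y_{k+1}\rangle_{A_{k+1}}.
\]
The first term has modulus at most $\sqrt{(N_k-N_{k+1})Y}$. The second has modulus at most $\sqrt{N_{k+1}X}$, by the inductive hypothesis applied to $E_{k+1}^{\gamma-1}c$, whose $A_{k+1}$-norm does not exceed that of $c$. By the Cauchy--Schwarz inequality, the sum of these two bounds is at most $\sqrt{N_k(X+Y)}$.
\end{proof}

\subsection{Multilevel approximation estimate and uniform convergence}

From now on $m=2^k$, and $C$ denotes positive constants depending only on $\alpha$. By \eqref{eq:stirling} and \eqref{eq:a01}, the positive sequences $n^{1+\alpha}|a^{(0)}_n|$, $n^{\alpha-1}r_n$ and $m^{\alpha-1}d_k$ have the positive limits $1/\Gamma(-\alpha)$, $1/\Gamma(4-\alpha)$ and $8(1-2^{1-\alpha})/\Gamma(4-\alpha)$. Therefore
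\begin{equation}\label{eq:sizes}
n^{-1-\alpha}\le C|a^{(0)}_n|,\qquad r_m\le Cd_k,\qquad d_k\le Cm^{1-\alpha}.
\end{equation}

\begin{lemma}\label{lem:dec}
For $u\in\R^M$ and $0\le k\le\ell$, define the block averages
\begin{equation}\label{eq:avg}
(y_k)_i=\frac1m\sum_{q=0}^{m-1}u_{mi+q},\qquad i=1,\dots,M_k.
\end{equation}
Then $y_0=u$ and, for every integer $\nu\ge1$,
\[
\sum_{k=0}^{\ell-1}d_k\,\|S_k^\nu y_k-P_k^Ty_{k+1}\|^2\le C\nu^2\|u\|_{A_0}^2.
\]
\end{lemma}

\begin{proof}
\emph{Interpolation error.} The $i$-th entry of $y_{k+1}-K_ky_k$ is $\frac12(\nabla y_k)_{2i}$, and $\|P_k\|^2\le\|P_k\|_1\|P_k\|_\infty=2$. With the first inequality in \eqref{eq:delta}, we get
\begin{equation}\label{eq:step1}
\|y_k-P_k^Ty_{k+1}\|\le\sqrt2\,\|\nabla y_k\|.
\end{equation}

\emph{Effect of the smoother.} Let $\mu_k=\sum_{n\ge1}n|a^{(k)}_n|$. From $\sum_{n\ge0}(n-1)g_n=0$ we get
\[
\mu_0=g_0+\sum_{n\ge2}(n-1)g_n=2=2r_1.
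\]
Multiply \eqref{eq:rec} by $j$ and sum over $j\ge1$. On the right, $a^{(k)}_0$ receives the weight $1/4$, and each $a^{(k)}_n$ with $n\ge1$ receives the weight $n$. Hence $\mu_{k+1}=\mu_k-d_k/4$, and \eqref{eq:a01} gives $\mu_k=2r_m$ for all $k$.

Using $\|\nabla_nv\|\le2\|v\|$ and $\|\nabla_ny_k\|\le n\|\nabla y_k\|$ in \eqref{eq:form}, we obtain $\|A_ky_k\|\le2\mu_k\|\nabla y_k\|$. Moreover $\|S_k\|\le1$ by \eqref{eq:key}. Thus, by \eqref{eq:sizes},
\begin{equation}\label{eq:step2}
\|S_k^\nu y_k-y_k\|\le\frac{\nu\omega}{d_k}\|A_ky_k\|\le C\nu\|\nabla y_k\|.
\end{equation}

\emph{Sum over the levels.} By \eqref{eq:step1} and \eqref{eq:step2}, it remains to bound $\sum_kd_k\|\nabla y_k\|^2$. Let $b_i$ be the right-hand side of \eqref{eq:avg}, now for all $i\in\Z$. Since $M+1=m(M_k+1)$, the sequence $b$ agrees with the zero extension of $y_k$ except possibly at $i=0$. As $b_1^2\le2(b_1-b_0)^2+2(b_0-b_{-1})^2$, we have
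\[
\|\nabla y_k\|^2\le2\|\nabla b\|^2\le\frac2m\|\nabla_mu\|^2\le\frac8{m^2}\sum_{n=1}^m\|\nabla_nu\|^2.
\]
The second inequality is the Cauchy--Schwarz inequality. The third is the usual averaging of a modulus of continuity: sum $\|\nabla_mu\|^2\le2\|\nabla_nu\|^2+2\|\nabla_{m-n}u\|^2$ over $n=1,\dots,m$. Finally, by \eqref{eq:sizes} and \eqref{eq:form},
\begin{align*}
\sum_{k=0}^{\ell-1}d_k\|\nabla y_k\|^2&\le C\sum_{n\ge1}\|\nabla_nu\|^2\sum_{k:\,2^k\ge n}2^{-k(1+\alpha)}\\
&\le C\sum_{n\ge1}n^{-1-\alpha}\|\nabla_nu\|^2\le C\|u\|_{A_0}^2.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{th:cycles}
Under the assumptions of Theorem~\ref{th:main}, let $\gamma\in\{1,2\}$ and $\nu_1+\nu_2\ge1$. There is a constant $\Lambda>0$, depending only on $\alpha$, $\omega$, $\nu_1$ and $\nu_2$, such that
\[
\|E_0\|_{A_0}\le\sqrt{\frac{\Lambda}{\Lambda+1}}<1.
\]
\end{theorem}

\begin{proof}
By induction in \eqref{eq:E}, exchanging $\nu_1$ and $\nu_2$ replaces each $E_k$ by its adjoint for $\langle\cdot,\cdot\rangle_{A_k}$. We may therefore assume $\nu_2\ge1$. Given $e\in\R^M$, put $u=E_0e$ and let $y_k$ be its block averages. Lemmas~\ref{lem:XZ} and~\ref{lem:dec} give, with $\Lambda=C\nu_2^2/\sigma$,
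\[
\|u\|_{A_0}^4\le\Lambda\,\|u\|_{A_0}^2\big(\|e\|_{A_0}^2-\|u\|_{A_0}^2\big).
\]
Hence $(\Lambda+1)\|u\|_{A_0}^2\le\Lambda\|e\|_{A_0}^2$.
\end{proof}

\section{Conclusions}\label{sec:end}

For the one-dimensional Riesz problem with constant coefficient on nested uniform grids, the Galerkin hierarchy of the shifted Gr\"unwald matrix is described by one binomial sequence. Level independency reduces to a monotonicity property of that sequence, and it holds with constants that do not depend on $\alpha\in(1,2)$. The V-cycle and the W-cycle converge uniformly in the size and in the number of levels, although our bound for them is not uniform as $\alpha$ approaches $1$ or $2$. Rediscretized coarse matrices, variable coefficients and two-dimensional problems, which are tested numerically in \cite{ADMST}, are outside the scope of these theorems.

\end{document}
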